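# Medians in the Non-interactive Local Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gaboardi, Smith and Xu (2020) asked which losses can be minimized under non-interactive local differential privacy (LDP) with a number of players that is sub-exponential in the dimension $p$. For generalized linear losses they obtained a bound that is linear in $p$ and exponential in a power of the inverse error $1/\alpha$. We study how far this guarantee extends to the median loss $\|w-x\|$. Our main result is a lower bound for every norm: if a randomly signed sum of $k$ unit vectors has expected norm $\rho$, then error $c/\rho$ on the unit ball requires $c\,\epsilon^{-2}\exp(c\sqrt k/\rho)$ players, for a universal $c>0$. For the $\ell_q$ norms we match the exponent with one-bit protocols. When $q\le2$, $\tilde O(p\epsilon^{-2}\alpha^{-2})$ players suffice. When $2<q<\infty$ and $p\ge\alpha^{-q}$, the sample complexity is $\epsilon^{-2}\exp(\Theta(\alpha^{-(q-2)/2}))$ up to a factor $p$. When $q=\infty$, it is $\epsilon^{-2}\exp(\Theta(\sqrt p))$ at every small fixed error.

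**Keywords:** Local Differential Privacy, Risk Minimization, Geometric Median, Cotype, Round Complexity

## 1 Introduction

In the local model of differential privacy, each player randomizes her record before the server sees it. The protocols that are easiest to deploy are non-interactive: every player sends one message, and no message depends on another. This restriction costs little for averages and histograms. For risk minimization, its cost depends on the loss in a way that is only partly understood. We study that cost for one of the oldest convex losses, the distance to a data point.

**Problem setting.** Let $\|\cdot\|$ be a norm on $\mathbb R^p$, and let $\mathcal C$ be a symmetric convex body inside its unit ball. Records and parameters both lie in $\mathcal C$. A dataset $D=(x_1,\dots,x_n)$ and a distribution $\mathcal P$ have risks
$$L(w;D)=\frac1n\sum_{i=1}^n\|w-x_i\|,\qquad L_{\mathcal P}(w)=\mathbb E_{x\sim\mathcal P}\|w-x\|,$$
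whose minimizers are called *medians*. The *error* of $w$ is its risk minus the minimum over $\mathcal C$. The *sample complexity* $n^*$ is the least $n$ for which a non-interactive $\epsilon$-LDP protocol has population error at most $\alpha$ with probability at least $2/3$, for every $\mathcal P$. Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/2$, and $B_s$ is the unit ball of $\ell_s^p$.

With interaction, $O(p\epsilon^{-2}\alpha^{-2})$ players suffice for any convex 1-Lipschitz loss on $B_2$ (Duchi et al., 2013). By John's theorem, $O(p^2\epsilon^{-2}\alpha^{-2})$ players then suffice for the median in any norm. Without interaction, the general protocol of Smith et al. (2017) uses a number of players exponential in $p$.

Wang et al. (2020) looked for natural conditions on the loss that reduce this number. For very smooth losses they made the exponent of $1/\alpha$ independent of $p$. For generalized linear losses they removed the exponential dependence on $p$ altogether.

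**Theorem 1 (Wang et al., 2020).** *Let $f$ be convex and 1-Lipschitz. For the loss $f(y\langle w,x\rangle)$ with $w,x\in B_2$ and $|y|\le1$, a non-interactive $(\epsilon,\delta)$-LDP protocol has expected empirical error $\alpha$ with $p\,(\alpha\epsilon)^{-O(1/\alpha^3)}$ players, suppressing the dependence on $\delta$.*

Their proof writes $f$ as a linear term plus a mixture of absolute values, and then uses polynomial approximation. The Euclidean norm is also a mixture of absolute values, and an early version of Wang, Smith and Xu (2019) proposed to treat the Euclidean median in this way. That claim is not part of the revised version or the published journal article. A distance is neither smooth nor generalized linear, so the following question remains.

> *For which norms does the median admit a guarantee that is linear in $p$, and when must it be exponential in a power of $1/\alpha$?*

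**Our Contributions:**

1. We prove a lower bound for every norm (Theorem 11). At small error, the sample complexity is at least exponential in the norm's cotype 2 constant for vectors of equal length.
2. We locate the threshold among the $\ell_q$ norms. A mixture representation gives a polynomial bound for $q\le2$ (Proposition 14), and no polynomial bound exists for any $q>2$ (Corollary 9).
3. For every finite $q>2$, we give a protocol whose sample size is linear in $p$ and has the optimal power of $1/\alpha$ in its exponent (Theorem 17).
4. For the $\ell_\infty$ median on the cube, we show that linear dependence on $p$ is impossible. The exponent is of order $\sqrt p$ (Corollary 9 and Theorem 18).

Table 1 compares these results with earlier bounds.

| Source | Loss and domain | Lower bound | Upper bound |
|---|---|---|---|
| Smith et al. (2017) | convex, Lipschitz | | $\tilde O(2^p\alpha^{-p-1})$ |
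| Dagan and Feldman (2020) | a generalized linear loss on $B_2$ | $e^{\Omega(\min\{p^{0.16},\,\alpha^{-0.19}\})}$ | |
| This paper | $\ell_q$ on $B_q$, $1\le q\le2$ | | $p\alpha^{-2}\log(1/\alpha)$ |
| This paper | $\ell_q$ on $B_q$, $2<q<\infty$ | $e^{\Omega(\alpha^{-(q-2)/2})}$ if $p\ge\alpha^{-q}$ | $p\,e^{O(\alpha^{-(q-2)/2})}$ |
| This paper | $\ell_q$ on $B_2$, $2<q\le\infty$ | $e^{\Omega(\alpha^{-(1-2/q)})}$ if $p\ge\alpha^{-2}$ | $p\,e^{O(\alpha^{-(1-2/q)})}$ |
| This paper | $\ell_\infty$ on $B_\infty$ | $e^{\Omega(\sqrt p)}$ | $e^{O(\sqrt p\log^{3/2}(1/\alpha))}$ |

*Table 1: Bounds on $\epsilon^2$ times the sample complexity for small $\alpha$, up to constants that may depend on $q$.*

## 2 Related Work

Kasiviswanathan et al. (2011) and Daniely and Feldman (2019) separated interactive from non-interactive local learning. The closest lower bound to ours is that of Dagan and Feldman (2020), for a specially designed generalized linear loss. We follow their outline of matching moments and then applying a random translation. In their normalization, our $\ell_\infty$ example has the larger exponent $\min\{\sqrt p,1/\alpha\}$. Their loss can also be taken smooth, so our result does not subsume theirs.

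Edmonds et al. (2020) showed that the approximate factorization norm governs the non-interactive estimation of linear queries. Our protocols are instances of their mechanism, and our contribution there is the factorization. Their lower bound for marginals also has a square-root exponent. A lower bound for estimating a risk function does not by itself apply to minimizing it. We know of no earlier superpolynomial lower bound for a median in this model. Haghifam et al. (2024) studied the Euclidean median in the central model.

The comparison of many short steps with one long step comes from lower bounds for distance estimation (Saks and Sun, 2002; Bar-Yossef et al., 2004) and from metric cotype (Mendel and Naor, 2008). Andoni et al. (2015) related the sketching of general norms to their geometry. Communication bounds the logarithm of the approximate factorization norm from above (Linial and Shraibman, 2009), so communication lower bounds do not transfer to our setting. Indeed, their exponent for $\ell_q$ is $p^{1-2/q}$, and ours is its square root.

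Our use of Markov's polynomial inequality follows Nisan and Szegedy (1994). Thaler et al. (2012) used Chebyshev polynomials to release marginals, and Wang et al. (2020) brought that method to the local model.

## 3 Preliminaries

**Differential privacy in the local model.**

**Definition 2.** A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(x)\in E]\le e^\epsilon\Pr[Q(x')\in E]$ for all records $x,x'$ and events $E$. In a non-interactive $\epsilon$-LDP protocol, public randomness selects one such randomizer for each player. The players apply them independently, and the server computes its output from the messages and the public randomness.

The next lemma is a form of the information bound of Duchi et al. (2013) and Edmonds et al. (2020). We write $\mathcal P\varphi=\mathbb E_{x\sim\mathcal P}\varphi(x)$. Proofs for this section are in Appendix A.

**Lemma 3.** *Let $a$ be uniform on a finite set, and let $\mathcal P_a^0,\mathcal P_a^1$ be finitely supported distributions on $\mathcal C$. Suppose that*

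1. *$\mathbb E_a(\mathcal P_a^0\varphi-\mathcal P_a^1\varphi)^2\le\kappa^2$ for every $\varphi:\mathcal C\to[-1,1]$;*
2. *for at least half of the values of $a$, no $w$ has error at most $\alpha$ under both distributions.*

*Then $n^*\ge1/(324\,\epsilon^2\kappa^2)$.*

**Factorization.**

**Definition 4.** For a kernel $K:\mathcal C\times\mathcal C\to\mathbb R$, let $\gamma(K)$ be the infimum of $\sup_w\|A(w)\|_2\cdot\sup_x\|B(x)\|_2$ over all Hilbert space representations $K(w,x)=\langle A(w),B(x)\rangle$.

Direct sums show that $\gamma$ is a norm, and tensor products show that $\gamma(KK')\le\gamma(K)\gamma(K')$ for pointwise products. For any map $\Phi$ into a Hilbert space, $\exp(-\|\Phi(w)-\Phi(x)\|_2^2)$ is positive semidefinite with unit diagonal, so it has $\gamma\le1$.

Algorithm 1 is the factorization mechanism, with public randomness used to shorten the messages as in Bassily and Smith (2015).

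> **Algorithm 1: One-bit factorization mechanism for a kernel $K$**
>
> 1. **Preprocessing.** Fix an $\alpha$-net $\mathcal T\subset\mathcal C$ for $\|\cdot\|$ with $|\mathcal T|\le(3/\alpha)^p$. Factor $K(w,x)=\langle A(w),B(x)\rangle$ on $\mathcal T\times\mathcal T$ in finite dimension. By rescaling and appending a coordinate, arrange that $\|A(w)\|_2\le2\gamma(K)$ and $\|B(x)\|_2=1$. Publish independent standard Gaussian vectors $g_1,\dots,g_n$.
> 2. **Player $i$** rounds $x_i$ to a nearest $\tilde x_i\in\mathcal T$. She computes $\operatorname{sign}\langle g_i,B(\tilde x_i)\rangle$, flips it with probability $1/(1+e^\epsilon)$, and sends the result $b_i$.
> 3. **The server** returns a minimizer over $\mathcal T$ of
> $$\hat L(w)=\frac{\sqrt{\pi/2}}{n\tanh(\epsilon/2)}\sum_{i=1}^n b_i\langle g_i,A(w)\rangle .$$

**Lemma 5.** *Algorithm 1 is $\epsilon$-LDP. If $K$ is uniformly within $\alpha$ of $\|w-x\|$ and*
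$$n\ge C\gamma(K)^2\epsilon^{-2}\alpha^{-2}\big(p\log(3/\alpha)+\log(1/\beta)\big)$$
*for a universal $C$, then its error is at most $7\alpha$ with probability at least $1-\beta$. This holds for both the empirical and the population risk.*

**Bernstein and Chebyshev polynomials.** The Bernstein basis is $b_{l,d}(v)=\binom dl v^l(1-v)^{d-l}$. Markov's polynomial inequality states that a polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le4d^2\max|P|$ on $[0,1/2]$. Chebyshev polynomials give the following approximation.

**Lemma 6 (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014).** *For positive integers $N,d$, some polynomial $P$ of degree at most $d$ satisfies $|P(y)-y^N|\le2e^{-d^2/(2N)}$ on $[-1,1]$. The absolute values of its coefficients sum to at most $3^d$.*

**Random signs.** Let $\sigma_j$ denote independent uniform signs. If $\zeta_j$ are independent symmetric variables in $[-1,1]$, then convexity gives, in every norm, the *contraction principle*
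$$\mathbb E\Big\|\sum_j\zeta_jy_j\Big\|\le\mathbb E\Big\|\sum_j\sigma_jy_j\Big\|.$$
In particular, the right side is at least $\max_j\|y_j\|$. A norm has *cotype 2* with constant $T$ if $(\sum_j\|y_j\|^2)^{1/2}\le T\,\mathbb E\|\sum_j\sigma_jy_j\|$ for all finite families $(y_j)$.

## 4 Lower Bounds for LDP Medians

In this section, $y_1,\dots,y_k$ are unit vectors for $\|\cdot\|$, and $\|\cdot\|_{\mathcal C}$ is the norm with unit ball $\mathcal C$. Put
$$\rho=\mathbb E\Big\|\sum_j\sigma_jy_j\Big\|,\qquad\rho_{\mathcal C}=\mathbb E\Big\|\sum_j\sigma_jy_j\Big\|_{\mathcal C}.$$

### 4.1 Basic Idea

A hard instance has two nearby clusters of equal mass. One is tight. In the other, a few points are displaced by a *spike* $\pm y_j$. The tight cluster attracts the median, so the server must learn which cluster is which.

We place the clusters at a random location, so that what the players reveal is controlled by the Fourier transform of the displacement. We also add to every point a random step of length $1/J$ in each direction $y_j$. Together these steps have norm about $\rho/J$. On the Fourier side, however, they dominate spikes that occur with probability $1/J^2$ per direction.

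With $J$ a large multiple of $\rho$, the steps hardly affect the risk, yet they can cover about $k/\rho^2$ spikes. On a range of this size, we can match about $\sqrt k/\rho$ moments.

### 4.2 Sample Complexity for Flat Families

Spikes need not weaken the pull of a cluster, as the $\ell_1$ norm shows. We first assume a condition that rules this out.

**Definition 7.** The family $(y_j)$ is *flat* if $\mathbb E\|y+y'\|\le1.98$, where $y$ and $y'$ are independent and each equals $\pm y_j$ with a uniform sign and index.

**Theorem 8.** *There are universal constants $c_0,c_1>0$ such that, for every flat family and every $\alpha\le c_0/\rho_{\mathcal C}$,*
$$n^*\ge c_1\epsilon^{-2}\exp(c_1\sqrt k/\rho).$$

**Proof.** Set $h=10^{-2}$, $\lambda=10^{-6}$, $c_0=\lambda^4h^2/20$, and
$$J=\lceil\rho/\lambda^4\rceil,\qquad M=J/\lambda,\qquad R=2\rho_{\mathcal C}/\lambda^3,\qquad d=\big\lfloor\sqrt{\lambda k}/(2J)\big\rfloor .$$
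Since $\rho\ge1$, we have $J\le2\rho/\lambda^4$. It therefore suffices to prove $n^*=\Omega(4^d/\epsilon^2)$.

If $d=0$, apply Lemma 3 with $\kappa=2$ to the point masses at $\pm y_1/\rho_{\mathcal C}$, which lie in $\mathcal C$ and are more than $2\alpha$ apart. Now assume $d\ge1$. By homogeneity, we may work on $R\mathcal C$ with target error $R\alpha$.

*Step 1: Moment matching.* Let $t_0=0$ and $t_1=2\lambda J^2/k$. Then $4d^2t_1\le2\lambda^2$, and in particular $t_1\le1/2$. Markov's polynomial inequality gives
$$|P(t_1)-P(0)|\le2\lambda^2\max_{[0,1/2]}|P|\qquad(\deg P\le d).$$
By the Hahn–Banach and Riesz theorems, a signed measure $\omega$ on $[0,1/2]$ of total variation at most $2\lambda^2$ satisfies $\int P\,d\omega=P(t_1)-P(0)$ for all these $P$. Taking $P=1$ shows that $\omega^+$ and $\omega^-$ have the same mass $\eta\le\lambda^2$. The probability measures
$$\nu_0=\frac{\delta_{t_0}+\omega^+}{1+\eta},\qquad\nu_1=\frac{\delta_{t_1}+\omega^-}{1+\eta}$$
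have the same first $d$ moments, and $\nu_i(\{t_i\})\ge1-\lambda^2$.

*Step 2: The distributions.* Let $\pi_t$ give mass $1/4$ to each of $\pm1$, mass $t/(4J^2)$ to each of $\pm J$, and the remaining mass to $0$. We call the values $\pm J$ spikes. Put $\mu_i=\int\pi_t^{\otimes k}\,d\nu_i(t)$.

On the cycle $\mathbb Z_{4M}$, define $\Lambda(u)=\operatorname{dist}(u,4M\mathbb Z)-M$. This function has slopes $\pm1$, satisfies $|\Lambda|\le M$, and obeys $\Lambda(u+2M)=-\Lambda(u)$. For $u\in\mathbb Z_{4M}^k$, let
$$F(u)=\frac1J\sum_j\Lambda(u_j)y_j .$$
By flatness, some $y_*\in\{\pm y_j\}$ has $\mathbb E\|y+y_*\|\le1.98$. Let $x_\pm(u)=F(u)\pm hy_*$ if this point lies in $R\mathcal C$, and let $x_\pm(u)=0$ otherwise.

For a center $a\in\mathbb Z_{4M}^k$ and $b\in\{0,1\}$, sample from $\mathcal P_a^b$ as follows. Draw a uniform bit $i$, then draw $z\sim\mu_i$. Return $x_+(a+z)$ if $i=b$, and $x_-(a+z)$ otherwise.

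*Step 3: Indistinguishability.* The characteristic function of $\pi_t$ is
$$\hat\pi_t(\xi)=1-\sin^2(\xi/2)-tJ^{-2}\sin^2(J\xi/2).$$
Since $|\sin(J\xi/2)|\le J|\sin(\xi/2)|$, this expression has modulus at most one for every *complex* $t$ with $|t|\le1$. By Cauchy's estimate, every coefficient of the polynomial $t\mapsto\prod_j\hat\pi_t(\xi_j)$ has modulus at most one. The first $d$ moments of $\nu_0$ and $\nu_1$ agree, and their $l$-th moments lie in $[0,2^{-l}]$. Hence, at every frequency,
$$|\hat\mu_0(\xi)-\hat\mu_1(\xi)|\le\sum_{l>d}2^{-l}=2^{-d}.$$
Given $|\varphi|\le1$, put $g=\frac12(\varphi\circ x_+-\varphi\circ x_-)$. Then $|g|\le1$ and
$$\mathcal P_a^0\varphi-\mathcal P_a^1\varphi=\mathbb E_{z\sim\mu_0}g(a+z)-\mathbb E_{z\sim\mu_1}g(a+z).$$
Parseval's identity on $\mathbb Z_{4M}^k$ gives the first condition of Lemma 3 with $\kappa=2^{-d}$.

*Step 4: An ideal pair of distributions.* Fix $a$ and put $w_b=F(a)+(-1)^bhy_*$. Under $\pi_{t_1}^{\otimes k}$, each coordinate is a spike with probability $\lambda/k$. The probability $\lambda'$ of exactly one spike is thus at least $\lambda/2$.

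Let $Y$ be distributed as $y$ with probability $\lambda'$, and be zero otherwise. Define the ideal distribution $\mathcal Q_a^b$ as the equal mixture of the point $w_b$ and the law of $w_{1-b}+Y$. Denote its risk by $L_b$.

The function $f(r)=\mathbb E\|y+ry_*\|$ is even and convex, so $f(h)\ge f(0)=1$ and
$$f(2h)-f(h)\le\frac h{1-h}\big(f(1)-f(h)\big)\le\frac{0.98\,h}{0.99}\le h(1-h).$$
Consequently,
$$\mathbb E\|Y+2hy_*\|-\mathbb E\|Y+hy_*\|\le h(1-\lambda'h).$$
For any $w\in\mathbb R^p$, let $W=\|w-w_0\|+\|w-w_1\|$, so that $W\ge2h$. The symmetry of $Y$ and the triangle inequality give
$$L_0(w)+L_1(w)=\frac W2+\frac12\mathbb E\big[\|w-w_1+Y\|+\|w-w_0-Y\|\big]\ge\frac W2+\mathbb E\|Y+hy_*\|.$$
Also, $L_0(w_0)+L_1(w_1)=\mathbb E\|Y+2hy_*\|$. Therefore
$$\sum_b\big(L_b(w)-L_b(w_b)\big)\ge\frac W2-h(1-\lambda'h)\ge\frac{\lambda'hW}2\ge\frac{\lambda W}{400}.\tag{1}$$

*Step 5: Coupling.* Fix $b$ and let $a$ be uniform. Given the bit $i$, couple $z$ with $z'\sim\pi_{t_i}^{\otimes k}$, independently of $a$, so that $\Pr[z\ne z']\le\lambda^2$. If $z'$ has exactly one spike, at index $j$, put
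$$Y'=\big(\Lambda(a_j+1)-\Lambda(a_j)\big)\,(z'_j/J)\,y_j.$$
Otherwise put $Y'=0$. Given $a$, the point $x'=F(a)+Y'+(-1)^{i+b}hy_*$ has law $\mathcal Q_a^b$.

The actual record $x$ satisfies $\|x-x'\|\le\lambda^2$ unless one of the following five events occurs. Each has probability at most $\lambda^2$.

1. The vectors $z$ and $z'$ differ.
2. The vector $z'$ has at least two spikes.
3. The vector $z'$ has a spike at an index $j$ with $\operatorname{dist}(a_j,2M\mathbb Z)<J$. Each index has this property with probability at most $J/M=\lambda$, and at most $\lambda$ spikes are expected. At every other index, $\Lambda$ is linear on $[a_j-J,a_j+J]$.
4. The sum $J^{-1}\sum_{j:|z_j'|\le1}(\Lambda(a_j+z_j')-\Lambda(a_j))y_j$ has norm above $\lambda^2$. Given $z'$, the increments of $\Lambda$ in this sum are independent, symmetric and bounded by one. By contraction, the expected norm is at most $\rho/J\le\lambda^4$.
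5. One of $F(a+z)\pm hy_*$ lies outside $R\mathcal C$. Since $a+z$ is uniform, contraction gives $\mathbb E\|F(a+z)\|_{\mathcal C}+h\|y_*\|_{\mathcal C}\le2\rho_{\mathcal C}/\lambda=\lambda^2R$.

The last estimate also shows that $w_0,w_1\in R\mathcal C$ except with probability $\lambda^2$. Call $a$ *good* if $w_0,w_1\in R\mathcal C$ and, for both values of $b$,
$$\Pr\big[\|x-x'\|>\lambda^2\mid a\big]\le40\lambda^2.$$
The fraction of good centers is at least $1-\frac18-\frac18-\lambda^2>\frac12$.

Fix a good $a$. The function $x\mapsto\|w-x\|-\|w_b-x\|$ is 2-Lipschitz and is bounded in absolute value by $\|w-w_b\|$. Replacing the ideal distributions by the actual ones therefore changes the left side of (1) by at most
$$4\lambda^2+80\lambda^2W\le280\lambda^2W\le\lambda W/800 .$$
So the errors of $w$ under $\mathcal P_a^0$ and $\mathcal P_a^1$ sum to at least $\lambda W/800\ge\lambda h^2/4>2R\alpha$. This is the second condition of Lemma 3, which now gives $n^*\ge4^d/(324\epsilon^2)$. ∎

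For the $\ell_q$ median on $B_s$, we write
$$\theta=\frac12-\frac1q,\qquad p_\alpha=\min\{p,\alpha^{-s}\},$$
with the convention $\alpha^{-\infty}=\infty$.

**Corollary 9.** *Let $2<q\le\infty$, $2\le s\le q$ and $\alpha\le c_0$. The $\ell_q$ median on $B_s$ has $n^*\ge c_1\epsilon^{-2}\exp(c\,p_\alpha^\theta)$, where $c>0$ depends only on $s$.*

**Proof.** The first $k$ coordinate vectors form a flat family with $\rho=k^{1/q}$ and $\rho_{\mathcal C}=k^{1/s}$. Take $k=\min\{p,\lfloor(c_0/\alpha)^s\rfloor\}$ if $s<\infty$, and $k=p$ otherwise. ∎

### 4.3 Extension to All Norms

If a family is not flat, merging its vectors in pairs produces a harder family. This gives the next lemma, which is proved in Appendix A.

**Lemma 10.** *For every family of unit vectors with parameters $k,\rho$, there is a flat family with parameters $k',\rho'$ such that $\rho'\le\rho$ and $\sqrt{k'}/\rho'\ge\sqrt k/\rho$.*

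When $\mathcal C$ is the unit ball of the norm, $\rho_{\mathcal C}=\rho$. Theorem 8 and Lemma 10 then give our main result.

**Theorem 11.** *Let $\mathcal C$ be the unit ball of any norm on $\mathbb R^p$. Let $y_1,\dots,y_k$ be any unit vectors, and let $\rho=\mathbb E\|\sum_j\sigma_jy_j\|$. For every $\alpha\le c_0/\rho$,*
$$n^*\ge c_1\epsilon^{-2}\exp(c_1\sqrt k/\rho).$$

In particular, polynomial sample complexity forces the cotype 2 inequality for unit vectors, up to a logarithm.

**Corollary 12.** *Let $X$ be a normed space and $A\ge1$. Suppose that, at $\epsilon=1$, the median on the unit ball of every $p$-dimensional subspace has $n^*\le(p/\alpha)^A$, for all $p$ and $\alpha$. Then any $k\ge2$ unit vectors in $X$ satisfy*
$$\mathbb E\Big\|\sum_j\sigma_jy_j\Big\|=\Omega\Big(\frac{\sqrt k}{A\log k}\Big).$$

**Proof.** Apply Theorem 11 to the span of the vectors with $\alpha=c_0/k$, using $p\le k$ and $\rho\le k$. ∎

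**Remark 13.** Suppose that $n\ge Cp\alpha^{-2}\log(1/\alpha)$ for a large universal $C$. Hoeffding's inequality on a net shows that the empirical and population risks are uniformly within $\alpha/2$ with probability at least $11/12$. A protocol with this many players and empirical error $\alpha$, with probability $3/4$ on every dataset, is therefore subject to our lower bounds at error $2\alpha$.

## 5 LDP Algorithms for $\ell_q$ Medians

By Lemma 5, it is enough to approximate the distance by a kernel of small factorization norm. In this section, $C$ denotes constants that depend only on $q$ and $s$.

### 5.1 Mixtures of Absolute Values

The case $q\le2$ follows directly from classical embeddings (Schoenberg, 1938).

**Proposition 14.** *Suppose that $\|z\|=\int|\langle u,z\rangle|\,d\mu(u)$ for a positive measure $\mu$. Then $n^*=O(p\epsilon^{-2}\alpha^{-2}\log(1/\alpha))$. This applies to $\ell_q$ for $1\le q\le2$.*

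**Proof.** Define $\Phi(w)\in L^2(\mu\times dv)$ by $\Phi(w)(u,v)=\mathbf 1[\langle u,w\rangle>v]-\mathbf 1[0>v]$. Then $\|\Phi(w)\|_2\le1$ on $\mathcal C$, and
$$\|w-x\|=\|\Phi(w)-\Phi(x)\|_2^2=\|w\|+\|x\|-2\langle\Phi(w),\Phi(x)\rangle.$$
The loss therefore has $\gamma\le4$, and Lemma 5 applies. For $q=1$, take counting measure on the coordinate vectors. For $1<q\le2$, give $u$ independent symmetric $q$-stable coordinates, suitably scaled. ∎

### 5.2 Sample Complexity for $2<q<\infty$

For $q>2$, we approximate $\|w-x\|_q^q$ by a *difference* of two squared Hilbert distances. Its exponential is then a ratio of Gaussian kernels. A Chebyshev polynomial lowers the degree of this ratio, and a Bernstein polynomial clears its denominator. We write $\Delta U=U(w)-U(x)$.

**Lemma 15.** *Let $U,V$ map $\mathcal C$ into a Hilbert space, and suppose that $S(w,x)=\langle\Delta U,\Delta V\rangle$ is nonnegative. Let $m_1,m_2>0$ satisfy $\|\Delta U\|_2\le m_1$ and $\|\Delta V\|_2\le m_2$ whenever $S<1$. Put $m=\max\{1,\sqrt{m_1m_2}\}$. For every $L\ge1$, there is a kernel $K$ with*
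$$|K-e^{-LS}|\le3e^{-L},\qquad\gamma(K)\le e^{26mL}.$$

**Proof.** After multiplying $U$ by a scalar and dividing $V$ by it, we may assume $m_1,m_2\le m$. Let $S_\pm=\frac14\|\Delta U\pm\Delta V\|_2^2$, so that $S=S_+-S_-$. Set
$$N=\lceil20m^2L\rceil,\qquad d=\lceil\sqrt{2NL}\,\rceil,\qquad u=e^{-LS_+/N},\qquad v=e^{-LS_-/N}.$$
Then $L\le d\le8mL$, $0<u\le v\le1$ and $\gamma(u),\gamma(v)\le1$. Moreover, $e^{-LS}=(u/v)^N$.

Take $P$ from Lemma 6, and define
$$H(v)=\sum_{l=d}^{2d}b_{l,2d}(v),\qquad K=H(v)P(u/v)=\frac{H(v)}{v^d}\cdot v^dP(u/v).$$
Both factors on the right are polynomials in $u$ and $v$. The first is $\sum_{l\ge d}\binom{2d}lv^{l-d}(1-v)^{2d-l}$, so it has $\gamma\le4^d2^d$. The second has $\gamma\le3^d$. Hence $\gamma(K)\le24^d\le e^{26mL}$.

Since $0\le H\le1$, Lemma 6 gives
$$|K-e^{-LS}|\le2e^{-L}+(1-H(v))e^{-LS}.$$
If $S\ge1$, the last term is at most $e^{-L}$. If $S<1$, then $S_-\le m^2$, so $v\ge0.95$ and $1-H(v)\le4^d(0.05)^d\le e^{-L}$. ∎

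The next lemma supplies $U$ and $V$. It is important that only the bound on $U$ depends on the accuracy $\eta$.

**Lemma 16.** *Let $2<q<\infty$, $2\le s\le q$, $R>0$ and $0<\eta\le1/2$. Write $G=\|w-x\|_q^q/R^q$. There are maps $U,V$ on $B_s$ such that $S=\langle\Delta U,\Delta V\rangle$ satisfies*
$$(1-\eta)\min\{G,2\}\le S\le G,\tag{2}$$
*and, whenever $S<1$,*
$$\|\Delta U\|_2\le C\min\{p,(\eta R)^{-s}\}^\theta,\qquad\|\Delta V\|_2\le C\min\{p,R^{-s}\}^\theta .$$

**Proof.** Replace $w,x$ by $w/R,x/R$. Then $\|w\|_s,\|x\|_s\le1/R$ and $G=\|w-x\|_q^q$.

For $v\in\mathbb R$ and $\tau>0$, consider the intervals $[v,v+\tau]$ and $[v+2\tau,v+3\tau]$. Call the one whose midpoint is farther from zero $I'$, and the other $I$, breaking ties arbitrarily. Then $I'$ avoids $(-\tau/2,\tau/2)$. Writing $|E|$ for Lebesgue measure, Fubini's theorem gives
$$\int_{\mathbb R}\big(|E\cap I|+|E\cap I'|\big)\,dv=2\tau|E|.\tag{3}$$
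If $E$ is an interval of length $t$, translation invariance and scaling give
$$\int_0^\infty\!\!\int_{\mathbb R}|E\cap I|\,|E\cap I'|\,\tau^{q-4}\,dv\,d\tau=\kappa_qt^q\tag{4}$$
for a constant $\kappa_q>0$. This constant is finite: the integrand vanishes for $\tau\ge t$, and by (3) the inner integral is at most $2t\tau^{q-2}$.

Put $\delta=\kappa_q\eta/2$ and $\tilde I=I\setminus[-\delta\tau,\delta\tau]$. In the space $L^2([p]\times\mathbb R\times(0,2])$ with weight $\tau^{q-4}/\kappa_q$, define
$$U(w)(i,v,\tau)=\int_0^{w_i}\mathbf 1_{\tilde I},\qquad V(w)(i,v,\tau)=\int_0^{w_i}\mathbf 1_{I'}.$$
Let $E_i$ be the interval between $w_i$ and $x_i$, let $t_i$ be its length, and let $a_i=\max\{|w_i|,|x_i|\}$.

*Norms.* The set $E_i\cap\tilde I$ is empty when $\tau\ge a_i/\delta$. By (3), $\int|E_i\cap\tilde I|^2dv\le2\tau t_i^2$. Using $q>2$ and then Hölder's inequality,
$$\|\Delta U\|_2^2\le\frac2{\kappa_q}\sum_it_i^2\int_0^{\min\{2,a_i/\delta\}}\tau^{q-3}d\tau\le C\,G^{2/q}\Big(\sum_i\min\{1,a_i/\eta\}^q\Big)^{2\theta}.\tag{5}$$
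Since $s\le q$, the last sum is at most $\min\{p,2(\eta R)^{-s}\}$. The same argument applies to $V$ with $1/2$ in place of $\delta$, and hence with $1$ in place of $\eta$. Taking $x=0$ shows that both maps take values in $L^2$.

*Inner product.* Coordinate $i$ contributes to $S$ the weighted integral of $|E_i\cap\tilde I|\,|E_i\cap I'|$. By (4), this is at most $t_i^q$. If $t_i\le2$, then (3), applied to $[-\delta\tau,\delta\tau]$, bounds the shortfall by
$$\frac1{\kappa_q}\int_0^{t_i}\tau\cdot2\tau\cdot2\delta\tau\cdot\tau^{q-4}d\tau=\frac{4\delta}{q\kappa_q}t_i^q\le\eta t_i^q.$$
The contribution is monotone in $E_i$, so it is always at least $(1-\eta)\min\{t_i,2\}^q$. Summing over $i$ proves (2).

Finally, $S<1$ implies $G<2$ by (2), so (5) gives the stated norm bounds. ∎

**Theorem 17.** *Let $2<q<\infty$ and $2\le s\le q$. For the $\ell_q$ median on $B_s$, there is a non-interactive $\epsilon$-LDP protocol with one bit per player that has error at most $\alpha$ with probability at least $1-\beta$, provided that*
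$$n\ge\frac{p+\log(1/\beta)}{\epsilon^2}\exp\Big(C\,p_\alpha^\theta\log\frac{e\,\alpha^{-s}}{p_\alpha}\Big).$$
*This holds for both the empirical and the population risk.*

**Proof.** For $t\in[0,2]$, the function $r\mapsto1-e^{-(t/r)^q}$ is nonincreasing and takes values in $[0,1]$. It is at most $4/r^2$ for $r\ge2$, and its integral over $(0,\infty)$ is $\Gamma(1-1/q)\,t$. Comparing this integral with a Riemann sum gives
$$\Big|\Gamma(1-1/q)\,t-\alpha\sum_{j=1}^{\lceil\alpha^{-2}\rceil}\big(1-e^{-(t/(j\alpha))^q}\big)\Big|\le5\alpha.\tag{6}$$
Take $t=\|w-x\|_q$. For the $j$-th term, apply Lemmas 15 and 16 with
$$L=2\log(j+1),\qquad R=j\alpha L^{1/q},\qquad\eta=\tfrac12j^{-3/2},$$
and call the resulting kernel $K_j$. With these choices, the exponential in that term equals $e^{-LG}$.

*Accuracy.* If $G\le2$, then (2) gives $0\le e^{-LS}-e^{-LG}\le\eta LGe^{-LG/2}\le\eta$. If $G>2$, both exponentials are at most $e^{-L}$. Hence
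$$|K_j-e^{-LG}|\le\eta+4e^{-L}\le5j^{-3/2}.$$
These errors are summable, and $\Gamma(1-1/q)\ge1$. By (6), the kernel
$$K=\frac\alpha{\Gamma(1-1/q)}\sum_j(1-K_j)$$
is within $19\alpha$ of $\|w-x\|_q$.

*Factorization norm.* We have $R\ge j\alpha$ and $\eta R\ge\frac12j^{-1/2}\alpha$. Taking the geometric mean of the two bounds in Lemma 16 yields
$$\log\gamma(K_j)\le C\log(j+1)\Big(1+\min\{p,\alpha^{-s}j^{-s/4}\}^\theta\Big).\tag{7}$$
Put $\mathcal E=p_\alpha^\theta\log(e\alpha^{-s}/p_\alpha)$ and $j_0=(\alpha^{-s}/p_\alpha)^{4/s}\ge1$. The minimum in (7) is at most $p_\alpha\min\{1,(j_0/j)^{s/4}\}$, and
$$\log(j+1)\min\{1,(j_0/j)^{s\theta/4}\}\le C\log(ej_0).$$
Also, $s\log(1/\alpha)=\log p_\alpha+\log(\alpha^{-s}/p_\alpha)\le C\mathcal E$, so $\log(j+1)\le C\mathcal E$ for every $j$ in the sum. It follows that $\gamma(K_j)\le e^{C\mathcal E}$ for every $j$, and therefore $\gamma(K)\le e^{C\mathcal E}$.

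Apply Lemma 5 after replacing $\alpha$ by a small constant multiple of itself. This changes $\mathcal E$ by at most a constant factor, and all powers of $1/\alpha$ are absorbed in $e^{C\mathcal E}$. ∎

### 5.3 Extension to $q=\infty$

For the maximum norm, we apply Lemma 15 to kernels that count large coordinate differences. The proof is in Appendix A.

**Theorem 18.** *For the $\ell_\infty$ median on $B_s$, where $2\le s\le\infty$, the conclusion of Theorem 17 holds provided that*
$$n\ge\frac{p+\log(1/\beta)}{\epsilon^2}\exp\Big(C\min\big\{\alpha^{-s/2},\ \sqrt p\,\log^{3/2}(1/\alpha)\big\}\Big).$$

Corollary 9 and Theorems 17 and 18 together determine the exponent.

**Corollary 19.** *Let $2<q\le\infty$, let $s\in[2,q]$ be finite, and let $\alpha\le c_0$ and $p\ge\alpha^{-s}$. The $\ell_q$ median on $B_s$ satisfies*
$$c_1\exp\big(c\,\alpha^{-s(1/2-1/q)}\big)\ \le\ \epsilon^2n^*\ \le\ p\,\exp\big(C\,\alpha^{-s(1/2-1/q)}\big).$$

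## 6 Conclusions and Discussions

The linear dependence on $p$ that Wang et al. (2020) obtained for generalized linear losses extends to the median in every $\ell_q$ with $q<\infty$. It fails for $\ell_\infty$ on the cube. The accompanying exponential dependence on the error can be removed exactly when $q\le2$, and for $q>2$ we have determined its exponent.

Three questions remain open. First, when $p$ is much smaller than $\alpha^{-s}$, our two exponents differ by a factor of order $\log(e\alpha^{-s}/p)$, or $\log^{3/2}(1/\alpha)$ for $q=\infty$. Second, our protocols use a net of exponential size, and we make no claim about running time. Third, we have shown that cotype is an obstruction, but we have not characterized all norms with polynomial sample complexity.

## Appendix A. Details of Omitted Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.** Condition on the public randomness and consider one randomizer $Q$. Fix a record $x_0$, and let $\psi_o(x)\in[e^{-\epsilon},e^\epsilon]$ be the density of $Q(x)$ with respect to $Q(x_0)$ at the output $o$. Bounding the KL divergence by the $\chi^2$ divergence gives
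$$\mathrm{KL}\big(Q(\mathcal P_a^0)\,\|\,Q(\mathcal P_a^1)\big)\le e^\epsilon\,\mathbb E_{o\sim Q(x_0)}\big(\mathcal P_a^0\psi_o-\mathcal P_a^1\psi_o\big)^2.$$
Apply the first hypothesis to $(\psi_o-1)/(e^\epsilon-1)$. The average of the right side over $a$ is then at most $e^\epsilon(e^\epsilon-1)^2\kappa^2\le9\epsilon^2\kappa^2$.

Given $a$, the messages are independent, so their divergences add. By the inequalities of Pinsker and Jensen, the total variation distance between the two transcripts is at most $3\epsilon\kappa\sqrt n$ on average over $a$. For a successful protocol, this distance is at least $1/3$ for half of the values of $a$. Hence $3\epsilon\kappa\sqrt n\ge1/6$. ∎

**Proof of Lemma 5.** Each player uses randomized response, which is $\epsilon$-LDP. We have
$$\mathbb E[b_ig_i\mid x_i]=\sqrt{2/\pi}\,\tanh(\epsilon/2)\,B(\tilde x_i).$$
Thus $\hat L(w)$ is an average of independent terms with conditional means $K(w,\tilde x_i)$, and these means are within $2\alpha$ of $\|w-x_i\|$.

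Each term has the absolute value of a centered Gaussian with standard deviation $O(\gamma(K)/\epsilon)$, so it is subgaussian at that scale. This is true whether the records are fixed or i.i.d. A union bound shows that, with probability at least $1-\beta$, $\hat L$ is within $3\alpha$ of the risk throughout $\mathcal T$. The risk is 1-Lipschitz, so the output has error at most $6\alpha+\alpha$. ∎

**Proof of Lemma 6.** Let $Z$ be a sum of $N$ uniform signs, and let $T_l$ be the Chebyshev polynomials. The identity $\cos^N\phi=\mathbb E\cos(Z\phi)$ says that $y^N=\mathbb E\,T_{|Z|}(y)$. Put
$$P=\mathbb E\big[T_{|Z|}\,\mathbf 1[|Z|\le d]\big].$$
The error on $[-1,1]$ is at most $\Pr[|Z|>d]\le2e^{-d^2/(2N)}$. The recurrence $T_{l+1}=2yT_l-T_{l-1}$ shows that the absolute coefficients of $T_l$ sum to at most $3^l$. ∎

### A.2 Proofs in Section 4

**Proof of Lemma 10.** Suppose that the family is not flat. Given that $y$ and $y'$ have the same index, the mean of $\|y+y'\|$ is one. Hence $1.98<2-1/k$, so $k>50$. Given distinct indices, the mean exceeds $1.98$. Since $\|y+y'\|\le2$, it is then at least $1.8$ with probability at least $0.9$.

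Choose uniformly at random $\lfloor k/2\rfloor$ disjoint pairs of indices, and form $\sigma_iy_i+\sigma_jy_j$ for each pair. Keep the sums of norm at least $1.8$ and normalize them. Let $k',\rho'$ be the parameters of this random family, with $\rho'=0$ if it is empty.

Since $k'\le\lfloor k/2\rfloor$ and $\mathbb Ek'\ge0.9\lfloor k/2\rfloor$,
$$\mathbb E\sqrt{k'}\ge0.9\sqrt{\lfloor k/2\rfloor}\ge0.63\sqrt k.$$
Discarding or normalizing a sum multiplies it by a number in $[0,1/1.8]$. Apply contraction with the sums fixed, and then average over the signs $\sigma_j$. This gives $\mathbb E\rho'\le\rho/1.8<0.56\rho$, where an unpaired index is restored by contraction as well.

Some outcome therefore has $\sqrt{k'/k}>\rho'/\rho$. For this outcome, $1\le k'<k$, $\rho'<\rho$ and $\sqrt{k'}/\rho'>\sqrt k/\rho$. Repeat the construction until the family is flat. The process stops because $k$ decreases. ∎

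### A.3 Proofs in Section 5

**Proof of Theorem 18.** Let $\bar w\in\mathbb Z^p$ be $w/\alpha$ with each coordinate rounded toward zero. Then $\|w-x\|_\infty$ is within $3\alpha$ of
$$\alpha\sum_{1\le j\le2/\alpha}\mathbf 1\big[\|\bar w-\bar x\|_\infty>j\big].$$
Suppose that $S_j$ is a nonnegative integer-valued kernel that is positive exactly when $\|\bar w-\bar x\|_\infty>j$. With $L=2\log(j+1)$, the $j$-th indicator is within $e^{-L}$ of $1-e^{-LS_j}$. If Lemma 15 applies to $S_j$, it therefore approximates this indicator within $4/(j+1)^2$. The total error is then $O(\alpha)$, and Lemma 5 finishes the proof. It remains to bound the quantity $mL$ of Lemma 15, which we do for two choices of $S_j$.

*The bound in terms of $\alpha$.* Let $s<\infty$ and put $S_j=\sum_i(|\bar w_i-\bar x_i|-j)_+$. Its $i$-th term counts the pairs of half-integers at distance $j$ that lie between $\bar w_i$ and $\bar x_i$.

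Write each pair of half-integers at distance $j$ in $[-1/\alpha,1/\alpha]$ as $\{v,v'\}$, with $|v'|\ge j/2$. For each $i$ and each pair, give $U(w)$ the coordinate $\mathbf 1[\bar w_i>v]$ and $V(w)$ the coordinate $\mathbf 1[\bar w_i>v']$. Then $S_j=\langle\Delta U,\Delta V\rangle$.

Each half-integer belongs to at most two pairs. If it lies between $\bar w_i$ and $\bar x_i$, it lies between zero and one of them. Since the $\bar w_i$ are integers with $\sum_i|\bar w_i|^s\le\alpha^{-s}$, and likewise for $\bar x$,
$$\|\Delta U\|_2^2\le2\sum_i\big(|\bar w_i|+|\bar x_i|\big)\le4\alpha^{-s}.$$
For $V$, only entries of absolute value above $j/2$ contribute, so
$$\|\Delta V\|_2^2\le4\alpha^{-s}(2/j)^{s-1}.$$
Thus $m\le\max\{1,C\alpha^{-s/2}j^{-1/4}\}$, and $mL\le C\alpha^{-s/2}$.

*The bound in terms of $p$.* Put $S_j=\#\{i:|\bar w_i-\bar x_i|>j\}$. This is a sum of $2p$ comparisons between integers of size $O(1/\alpha)$, which we may shift to be nonnegative. Split each comparison according to the first binary digit at which the two integers differ. Each piece tests equality of the prefixes and fixes one digit on each side, so it has $\gamma\le1$. Hence $\gamma(S_j)\le Cp\log(1/\alpha)$.

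Take a nearly optimal factorization $S_j=\langle A(w),B(x)\rangle$. Since $S_j$ is symmetric and vanishes on the diagonal, $S_j=\langle\Delta A,-\frac12\Delta B\rangle$. Therefore $m\le C\sqrt{p\log(1/\alpha)}$, and $mL\le C\sqrt p\,\log^{3/2}(1/\alpha)$. ∎
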